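# A Short Proof of the Stability Bound for Ranking Algorithms via Exponential Tilting

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking algorithm whose loss is insensitive to any single training example generalizes well. Agarwal and Niyogi (2009) made this precise in a bound derived from McDiarmid's inequality. We give a self-contained proof of their bound in under a page, using no martingale and no concentration theorem. The proof examines one pair of training examples at a time, and its only tools are differentiation, the Cauchy–Schwarz inequality and Markov's inequality. It recovers the original constants and gives slightly more: the algorithm need not be symmetric, and for sample size $m$, stability $\beta$ and losses in $[0,B]$, the factor $m\beta+B$ in the bound improves to $\sqrt{B(m\beta+B)}$.

**Keywords:** ranking, generalization bounds, algorithmic stability, exponential tilting

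## 1. Introduction

One way to explain why a learning algorithm generalizes is to show that no single training example has much influence on its output. Turning this into a high-probability bound takes some work, because the training losses are dependent: all of them involve the same learned function. In ranking there is a second source of dependence, since losses are incurred on pairs of examples and the pairs overlap.

Both kinds of dependence are usually handled by a general concentration theorem, whose proof reveals the examples one after another. In this paper we show that this machinery can be omitted.

### 1.1 Previous Results

Bousquet and Elisseeff (2002) obtained exponential bounds for uniformly stable classification and regression algorithms from the inequality of McDiarmid (1989). Agarwal and Niyogi (2009) carried the method over to ranking. Their main result (their Theorem 6) concerns a symmetric algorithm with uniform loss stability $\beta$ and a loss $\ell$ with values in $[0,B]$. In notation recalled below, it states that with probability at least $1-\delta$,

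$$R_\ell(f_S)\;<\;\widehat R_\ell(f_S;S)+2\beta(m)+\big(m\beta(m)+B\big)\sqrt{\frac{2\ln(1/\delta)}{m}}. \tag{1}$$

Later work has concentrated on improving the dependence on $\beta$. For losses on single examples, Feldman and Vondrák (2018) proved a bound of order $\sqrt{B(\beta+B/m)\ln(1/\delta)}$ with tools from differential privacy. Feldman and Vondrák (2019) and Bousquet et al. (2020) made the dependence on $\beta$ linear up to logarithmic factors, and Lei et al. (2020) did the same for losses on pairs. Most recently, Nguyen-Cung and Nguyen (2026a,b) removed the last factor of $\ln m$ for losses on single examples, and Dewasurendra (2026) gave a matching lower bound. These upper bounds have better rates, but longer proofs and larger constants. The simplest earlier proof of (1) that we know of remains the one through McDiarmid's inequality.

### 1.2 Our Results

We prove (1) directly, in a somewhat stronger form. The familiar argument that the generalization gap has mean at most $2\beta(m)$ resamples one pair of examples. We run that argument after weighting each sample exponentially in its gap. An elementary covariance bound accounts for the weights, and the outcome is a bound on the whole moment generating function.

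Exponential weights were used for a similar purpose by Feldman and Vondrák (2018), and the rate we obtain is the pairwise analogue of theirs. Bounding the derivative of a moment generating function by resampling is the method of Chatterjee (2005). Our contribution is the short route, with constants good enough to contain (1).

Sections 2 and 3 fix the definitions. Section 4 states the bound, and Section 5 applies it to kernel methods. Section 6 compares the proof with earlier ones, and Section 7 concludes. The full proof is in Appendix A, which relies only on the definitions.

## 2. The Ranking Problem

An example is a pair $z=(x,y)$ in $\mathcal Z=\mathcal X\times[0,M]$, where $x$ is an instance, $y$ is its label, and $M>0$. A ranking function $f:\mathcal X\to\mathbb R$ should give higher scores to instances with higher labels. A (deterministic) ranking algorithm maps each sample $S=(z_1,\dots,z_m)$ to a ranking function $f_S$. Throughout, $m\ge2$, and the examples in a random sample are independent with a common distribution $\mathcal D$.

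**Definition 1 (Ranking loss)** *A ranking loss $\ell$ associates a number $\ell(f,z,z')\ge0$ with every ranking function $f$ and all $z,z'\in\mathcal Z$.*

**Definition 2 (Expected and empirical $\ell$-errors)** *For a ranking function $f$ and a sample $S$, put*

$$R_\ell(f)=\mathbf E_{(Z,Z')\sim\mathcal D\times\mathcal D}\big[\ell(f,Z,Z')\big],\qquad \widehat R_\ell(f;S)=\frac1{\binom m2}\sum_{i<j}\ell(f,z_i,z_j).$$

The loss of primary interest is the discrete ranking loss

$$\ell_{\rm disc}(f,z,z')=|y-y'|\Big(\mathbf I_{\{(y-y')(f(x)-f(x'))<0\}}+\tfrac12\mathbf I_{\{f(x)=f(x')\}}\Big),$$

whose expected error we write as $R(f)$. As usual, the map $(S,z,z')\mapsto\ell(f_S,z,z')$ is assumed measurable for every loss considered.

## 3. Stability of Ranking Algorithms

We use the two notions of stability of Agarwal and Niyogi (2009). Call two samples of the same size *neighbors* if they differ in at most one position.

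**Definition 3 (Uniform stability)** *An algorithm has* uniform loss stability $\beta$ *with respect to $\ell$ if, for every $m$ and all neighbors $S,S'\in\mathcal Z^m$,*

$$|\ell(f_S,z,z')-\ell(f_{S'},z,z')|\le\beta(m)\qquad\text{for all }z,z'\in\mathcal Z.$$

*It has* uniform score stability $\nu$ *if all such neighbors satisfy $|f_S(x)-f_{S'}(x)|\le\nu(m)$ for all $x\in\mathcal X$.*

Agarwal and Niyogi also require that the loss be symmetric in its two examples and that the algorithm ignore the order of the sample. Our proof needs neither condition.

## 4. Generalization Bounds for Stable Ranking Algorithms

We begin with the bound for loss stability, and then deduce a bound on the ranking error from score stability.

**Theorem 4** *Suppose that $\ell$ takes values in $[0,B]$, where $B>0$, and that the algorithm $S\mapsto f_S$ has uniform loss stability $\beta$ with respect to $\ell$. For every $\delta\in(0,1)$, a sample $S\sim\mathcal D^m$ satisfies*

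$$R_\ell(f_S)\;<\;\widehat R_\ell(f_S;S)+2\beta(m)+\sqrt{B\big(m\beta(m)+B\big)}\,\sqrt{\frac{2\ln(1/\delta)}{m}}$$

*with probability at least $1-\delta$. In particular, since $B\le m\beta(m)+B$, inequality (1) holds with probability at least $1-\delta$.*

The proof uses the fact that the gap $\phi=R_\ell(f_S)-\widehat R_\ell(f_S;S)$ is an average of one term for each pair $i<j$. We multiply that term by $e^{t\phi}$ and integrate over $z_i$ and $z_j$ alone. Averaging the resulting estimates gives

$$\mathbf E\big[\phi\,e^{t\phi}\big]\le\big(2\beta(m)+tv\big)\,\mathbf E\big[e^{t\phi}\big],\qquad v=B\Big(\beta(m)+\frac Bm\Big),$$

for all $t\ge0$. This bounds the derivative of $\ln\mathbf E[e^{t\phi}]$, and Markov's inequality finishes the argument. Appendix A gives every step.

The assumption $B>0$ loses nothing. If $B=0$, both errors vanish and (1) is immediate, except when also $\beta(m)=0$, in which case it reads $0<0$ and must be excluded.

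To bound the ranking error itself, we use the $\gamma$ ranking loss of Agarwal and Niyogi. For $\gamma>0$ it can be written as

$$\ell_\gamma(f,z,z')=\min\Big\{|y-y'|,\ \Big(|y-y'|-\tfrac1\gamma\big(f(x)-f(x')\big)\operatorname{sgn}(y-y')\Big)_+\Big\},$$

where $a_+=\max\{a,0\}$. The following corollary contains their Theorem 8.

**Corollary 5** *Suppose that the algorithm has uniform score stability $\nu$. For every $\gamma>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R(f_S)\;<\;\widehat R_{\ell_\gamma}(f_S;S)+\frac{4\nu(m)}\gamma+\sqrt{M\Big(\frac{2m\nu(m)}\gamma+M\Big)}\,\sqrt{\frac{2\ln(1/\delta)}m}.$$

**Proof** The loss $\ell_\gamma$ is a $(1/\gamma)$-Lipschitz function of $f(x)-f(x')$, so the algorithm has uniform loss stability $2\nu/\gamma$ with respect to it. Since $0\le\ell_{\rm disc}\le\ell_\gamma\le M$, Theorem 4 with $B=M$ gives the claim. ■

## 5. Stable Ranking Algorithms

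We illustrate the bound on regularized kernel methods. Let $\mathcal F$ be a reproducing kernel Hilbert space whose kernel satisfies $K(x,x)\le\kappa^2$ for all $x$. Let $\ell$ be a ranking loss that is symmetric in its two examples, is convex in $f$, and satisfies

$$|\ell(f_1,z,z')-\ell(f_2,z,z')|\le\sigma\big(|f_1(x)-f_2(x)|+|f_1(x')-f_2(x')|\big)$$

for all $f_1,f_2\in\mathcal F$ and $z,z'\in\mathcal Z$. Given $\lambda>0$, let $f_S$ minimize $\widehat R_\ell(f;S)+\lambda\|f\|_K^2$ over $\mathcal F$. Agarwal and Niyogi (2009, Theorem 11) showed that this algorithm has uniform score stability $\nu(m)=8\sigma\kappa^2/(\lambda m)$. We use their result only in the next corollary.

**Corollary 6** *For this algorithm and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R(f_S)\;<\;\widehat R_{\ell_1}(f_S;S)+\frac{32\sigma\kappa^2}{\lambda m}+\sqrt{M\Big(\frac{16\sigma\kappa^2}\lambda+M\Big)}\,\sqrt{\frac{2\ln(1/\delta)}m}.$$

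**Proof** Substitute this $\nu$ and $\gamma=1$ in Corollary 5. ■

For fixed $\sigma,\kappa,M$ and $\delta$, the last two terms tend to zero whenever $\lambda m\to\infty$. The corresponding consequence of (1) requires $\lambda\sqrt m\to\infty$.

## 6. Comparisons With Related Work

We now describe which parts of the earlier proofs are avoided and which ideas are borrowed.

### 6.1 Comparison with the Bounded Differences Proof

Written out in full, the proof of Bousquet and Elisseeff (2002) and Agarwal and Niyogi (2009) has five parts:

1. A bound on the change in $\phi$ when an example is replaced.
2. A bound on $\mathbf E[\phi]$, obtained by exchanging training and test examples.
3. Hoeffding's lemma on the moment generating function of a bounded variable.
4. A decomposition of $\phi-\mathbf E[\phi]$ into $m$ martingale differences, a bound on the conditional range of each, and an induction that combines their moment generating functions.
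5. Markov's inequality.

The last three parts make up McDiarmid's inequality. Our proof keeps parts 1 and 5. Part 2 becomes the one-line inequality (3) in Appendix A, and $\mathbf E[\phi]$ is never treated separately. Part 3 becomes Lemma 8, which uses the same calculation with one differentiation in place of two. Part 4 disappears: the estimates for different pairs are linear inequalities, so they can be averaged however the pairs overlap.

### 6.2 Comparison with Feldman and Vondrák (2018) and Chatterjee (2005)

The closest argument we know is that of Feldman and Vondrák (2018), which builds on Nissim and Stemmer (2015), Bassily et al. (2016) and Steinke and Ullman (2017). They draw about $1/\delta$ independent samples and select one with probability exponential in its gap. They then show that the selection is differentially private, bound the expected gap of the selected sample, compare it with the expected maximum, and convert the latter into a tail bound. For losses on single examples and $B=1$, they obtain $8\sqrt{(2\beta+1/m)\ln(8/\delta)}$.

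Our weight $e^{t\phi}$ plays the role of their selection rule. Placing it on a single sample removes the copies, the privacy argument and the passage through a maximum. It also avoids their loss in constants, which matters for recovering (1).

Feldman and Vondrák (2019, Section 1.2) rederive the same rate by applying the bounded differences result to blocks of the sample. They also mention other derivations, including one by Weinberger and Rakhlin that controls the moment generating function through a second-moment bound. We know those derivations only from this description.

Chatterjee (2005, Theorem 3.3) proves concentration from a differential inequality of the kind used here, obtained by symmetrizing over an exchangeable pair. The usual symmetrization would give $ab/2$ in place of $ab/4$ in Lemma 8, which is too weak for (1) when $\beta$ is small. We instead differentiate a tilted mean, as in the standard proof of Hoeffding's lemma (Boucheron et al., 2013, Lemma 2.2). The covariance bound that then arises is the inequality of Grüss (1935), and we include its proof.

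### 6.3 Comparison with Sharper Bounds

For pairwise losses, Lei et al. (2020) bound the gap by a constant multiple of $\beta\ln m\ln(1/\delta)+B\sqrt{\ln(1/\delta)/m}$. This is asymptotically better than Theorem 4 when, for example, $\beta$ is of order $m^{-1/2}$ and $\delta$ is fixed. Their proof invokes the moment inequality of Bousquet et al. (2020), which itself uses bounded differences, the Marcinkiewicz–Zygmund inequality and a dyadic decomposition.

The proof of Nguyen-Cung and Nguyen (2026a) also uses McDiarmid's inequality as one of its steps. That of Nguyen-Cung and Nguyen (2026b) uses a weak-type estimate and operator interpolation. None of these works therefore offers a shorter route to (1).

### 6.4 Comparison with the Bound for Partial Preferences

Agarwal and Niyogi (2009, Section 6.4) also treat a setting in which only some pairs are observed. There the examples are independent, identically distributed instances $z_i=x_i$, and a fixed function $\pi(x,x')$ specifies the preferences. We absorb $\pi$ into the loss. The learner sees the preferences only on a set $E$ of index pairs $i<j$, and its empirical error is

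$$\widehat R^E_\ell(f;S)=\frac1{|E|}\sum_{(i,j)\in E}\ell(f,z_i,z_j).$$

Stability refers to replacing one instance while $E$ is held fixed.

**Theorem 7** *Fix a nonempty $E$, and let $d_k$ be the number of its pairs that contain $k$. Under the hypotheses of Theorem 4, with probability at least $1-\delta$,*

$$R_\ell(f_S)\;<\;\widehat R^E_\ell(f_S;S)+2\beta(m)+\sqrt{\frac12\Big(4B\beta(m)+\frac{B^2}{|E|^2}\sum_{k=1}^md_k^2\Big)\ln(1/\delta)}.$$

Only one count in the proof of Theorem 4 changes; see Appendix B.

To compare with their Theorem 19, we follow them in using the inequality $\sum_kd_k^2\le|E|\big(\frac{2|E|}{m-1}+m-2\big)$, valid for every simple graph on $m\ge2$ vertices (de Caen, 1998). When $|E|\ge m^s$, it bounds the quantity in large parentheses by

$$4B\beta(m)+\frac{2B^2}{m-1}+\frac{B^2}{m^{s-1}}.$$

Now let $E$ be random and independent of $S$, with $\mathbf P(|E|<m^s)\le\delta/2$. Conditioning on $E$ and applying Theorem 7 with $\delta/2$ gives their Theorem 19, with $4B\beta(m)$ in place of their $4m\beta(m)^2+8B\beta(m)$.

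## 7. Discussion

McDiarmid's inequality applies to any function with bounded differences. The generalization gap of a stable algorithm has more structure: it is an average of terms, each of which is nearly centered once its own pair of examples is integrated out. Using this structure makes the martingale unnecessary, and it also removes the term of order $\beta\sqrt m$ from the bound.

The argument does not reach the nearly linear dependence on $\beta$ discussed in Section 6.3, because it bounds each covariance by its worst-case value. It would be interesting to know whether a finer estimate of their average gives a comparably short proof of those rates.

## Appendix A. Proof of Theorem 4

We first bound how far an exponential weight can move a mean. All random variables below are bounded, so we may differentiate under expectations.

**Lemma 8** *Let $U$ and $V$ be jointly distributed random variables with values in intervals of lengths $a$ and $b$, respectively. For every $t\ge0$,*

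$$\mathbf E\big[(\mathbf E[U]-U)\,e^{tV}\big]\;\le\;\frac{tab}4\,\mathbf E\big[e^{tV}\big].$$

**Proof** The formula $\langle W\rangle_\theta=\mathbf E[We^{\theta V}]/\mathbf E[e^{\theta V}]$ defines the expectation under a probability measure. By the quotient rule,

$$\frac d{d\theta}\langle U\rangle_\theta=\langle UV\rangle_\theta-\langle U\rangle_\theta\langle V\rangle_\theta,$$

which is the covariance of $U$ and $V$ under that measure. These variables stay within $a/2$ and $b/2$ of the midpoints of their intervals, so their standard deviations are at most $a/2$ and $b/2$. By Cauchy–Schwarz, the derivative is at least $-ab/4$. Hence $\langle U\rangle_0-\langle U\rangle_t\le tab/4$, and multiplying by $\mathbf E[e^{tV}]$ gives the claim. ■

**Proof** *(of Theorem 4)* Write $\beta=\beta(m)$ and $v=B(\beta+B/m)>0$, and let

$$L_{ij}(S)=\ell(f_S,z_i,z_j),\qquad\phi(S)=R_\ell(f_S)-\widehat R_\ell(f_S;S)=\frac1{\binom m2}\sum_{i<j}\big(R_\ell(f_S)-L_{ij}(S)\big).$$

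Fix $i<j$, and fix the examples in all other positions. Let $\mathbf E_{ij}$ denote expectation over the examples in positions $i$ and $j$. For any two samples $S,S'$ that have the fixed examples in the other positions, two applications of stability give

$$|\ell(f_S,w,w')-\ell(f_{S'},w,w')|\le2\beta\qquad\text{for all }w,w'\in\mathcal Z. \tag{2}$$

This has two consequences. First, take $w,w'$ to be the $i$th and $j$th examples of $S'$, and integrate over them with $S$ held fixed. This gives

$$R_\ell(f_S)\le2\beta+\mathbf E_{ij}[L_{ij}]. \tag{3}$$

Second, $|\phi(S)-\phi(S')|\le4\beta+4B/m$. Indeed, replacing $f_S$ by $f_{S'}$ moves each of the two errors by at most $2\beta$. Then evaluating the empirical error on $S'$ in place of $S$ alters at most $2(m-1)$ of its $\binom m2$ terms, each by at most $B$.

Thus, as functions of $(z_i,z_j)$, the variables $U=L_{ij}$ and $V=\phi$ satisfy the hypothesis of Lemma 8 with $a=B$ and $b=4\beta+4B/m$, so that $ab/4=v$. By (3) and the lemma, for $t\ge0$,

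$$\mathbf E_{ij}\big[(R_\ell(f_S)-L_{ij})\,e^{t\phi}\big]\;\le\;\mathbf E_{ij}\big[(2\beta+\mathbf E_{ij}[L_{ij}]-L_{ij})\,e^{t\phi}\big]\;\le\;(2\beta+tv)\,\mathbf E_{ij}\big[e^{t\phi}\big]. \tag{4}$$

Integrating (4) over the other examples and averaging over $i<j$, we obtain

$$\frac d{dt}\ln\mathbf E\big[e^{t\phi}\big]=\frac{\mathbf E[\phi\,e^{t\phi}]}{\mathbf E[e^{t\phi}]}\le2\beta+tv. \tag{5}$$

Therefore $\ln\mathbf E[e^{t\phi}]\le2\beta t+vt^2/2$. With $\varepsilon=\sqrt{2v\ln(1/\delta)}$ and $t=\varepsilon/v$, Markov's inequality gives

$$\mathbf P(\phi\ge2\beta+\varepsilon)\le e^{-t\varepsilon+vt^2/2}=e^{-\varepsilon^2/(2v)}=\delta,$$

which is the assertion of the theorem. ■

## Appendix B. Proof of Theorem 7

**Proof** *(of Theorem 7)* Follow Appendix A with $\phi(S)=R_\ell(f_S)-\widehat R^E_\ell(f_S;S)$, which is the average of $R_\ell(f_S)-L_{ij}(S)$ over $(i,j)\in E$. Inequalities (2) and (3) are unchanged. At most $d_i+d_j$ pairs of $E$ contain $i$ or $j$, so Lemma 8 applies with $a=B$ and $b=4\beta+B(d_i+d_j)/|E|$. Hence (4) holds with $v$ replaced by

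$$v_{ij}=B\beta+\frac{B^2(d_i+d_j)}{4|E|}.$$

Integrate over the other examples and average over $E$. Since $\sum_{(i,j)\in E}(d_i+d_j)=\sum_kd_k^2$, this gives (5) with

$$v=B\beta+\frac{B^2}{4|E|^2}\sum_kd_k^2.$$

As before, it follows that $\mathbf P\big(\phi\ge2\beta+\sqrt{2v\ln(1/\delta)}\big)\le\delta$. ■
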